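# Limits of Optimal Prediction for Autoregressions with Closely Spaced Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kinetic prediction of Ding, Zhou and Tarokh approaches the oracle score under $O(T^\gamma)$ arbitrarily spaced abrupt changes, for any $\gamma<1$, provided that the scores obey uniform tail bounds. We ask how many such changes a class of stable Gaussian autoregressions tolerates when these bounds are not assumed. The answer is governed by a joint spectral radius $\Gamma$, which we call the gain per change. With $M$ segments and $\Gamma\ne1$, the minimax quadratic regret has order $M\log(T/M)+\Gamma^{2M}$. The minimax logarithmic regret is asymptotic to the larger of the classical redundancy and $KM^2$, where the constant $K$ is obtained exactly from an isoperimetric problem. When $\Gamma>1$, the oracle is therefore attainable under the quadratic score if and only if $\Gamma^{2M}=o(T)$, and under the logarithmic score if and only if $M=o(\sqrt T)$. The optimal predictors require neither $M$ nor $T$. We evaluate $\Gamma$ and $K$ for the standard second order classes, and show that at $\Gamma=1$ the quadratic threshold can be either $T$ or $\sqrt T$.**

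***Index Terms*—Autoregression; Change points; Isoperimetric inequality; Joint spectral radius; Kinetic prediction; Minimax regret.**

## I. Introduction

Abrupt changes in a time series may arrive in bursts. Ding, Zhou and Tarokh [1] showed that this need not hinder prediction. Their kinetic predictor, a relative of fixed share [2], matches the average score of an oracle that knows the data generating distributions, with no condition on the spacing of the changes. For a compact parametric class it tolerates $O(T^\gamma)$ changes in $T$ observations, for any $\gamma<1$. Dependent data are allowed if the scores satisfy tail bounds uniformly in time, and [1, Remark 2] discusses these bounds for first order autoregressions.

A new difficulty appears at order two. Consider the regimes
$$Y_t=Y_{t-1}-\tfrac14Y_{t-2}+e_t,\qquad Y_t=-Y_{t-1}-\tfrac14Y_{t-2}+e_t .$$
All their characteristic roots have modulus $1/2$. If they alternate, however, the noiseless recursion has a solution with $|y_t|=|y_{t-1}|+\frac14|y_{t-2}|$, which grows exponentially. Instability caused by switching is familiar in control theory [3]. For prediction, it means that early changes raise the cost of later ones. Large observations are not necessarily unpredictable, so two questions arise.

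**(Q1)** How many arbitrarily spaced changes within a class of stable autoregressions are compatible with oracle performance?

**(Q2)** What is the smallest possible excess score for a given number of changes?

Existing answers have order $M\log(T/M)$ or $M\log T$ for $M$ segments. For a single autoregression they go back to Rissanen [4] and Wei [5]. Merhav [6] found the leading constant for sources with piecewise constant parameters, and sequential schemes were developed in [7], [8]. Kozat and Singer [9] treated switching linear prediction of bounded sequences. Recent work covers piecewise constant means [10], and the control of autoregressive systems under stability and spacing conditions [11]. Minimax rates for smoothly varying autoregressions appear in [12], [13]. The hypotheses of these works exclude the amplification described above. To our knowledge, its effect on minimax prediction has not been determined.

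**Contributions and outline:** Section II defines the gain per change $\Gamma$ of a model class. Sections III and IV answer (Q2) for every class with $\Gamma\neq1$. The logarithmic regret is found with its exact leading constant, and the quadratic regret up to constant factors. This gives the following necessary and sufficient conditions in answer to (Q1).

| | Quadratic score | Logarithmic score |
|---|---|---|
| $\Gamma<1$ | $M=o(T)$ | $M=o(T)$ |
| $\Gamma>1$ | $\frac{\log T}{2\log\Gamma}-M\to\infty$ | $M=o(\sqrt T)$ |

Section V shows that at $\Gamma=1$ the answer depends on more than $\Gamma$. All proofs are in the Appendix.

## II. Background and Problem Setup

### A. Notation

Fix an order $p\ge1$. The data follow
$$Y_t=\theta_t^{\mathrm T}X_{t-1}+e_t,\qquad X_t=(Y_t,\dots,Y_{t-p+1})^{\mathrm T},\qquad X_0=0,$$
where the $e_t$ are independent $\mathcal N(0,1)$ variables with density $\phi$. Equivalently, $X_t=A_{\theta_t}X_{t-1}+e_tu$, where $A_\theta$ is the companion matrix with first row $\theta^{\mathrm T}$ and $u=(1,0,\dots,0)^{\mathrm T}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm.

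**Assumption 1.** *The class $\Theta\subset\mathbb R^p$ is nonempty, compact and equal to the closure of its interior. Every $A_\theta$, $\theta\in\Theta$, has spectral radius less than one.*

This assumption is in force throughout. It implies [12, Lemma 12] that, for some $\rho<1$,
$$\|A_\theta^\ell\|\le C\rho^\ell\qquad(\theta\in\Theta,\ \ell\ge0).\tag{1}$$
Positive constants $c,C,C_0$, and those implicit in $\asymp$, depend only on $\Theta$ unless indicated otherwise.

Let $\mathcal P(T,M)$, $1\le M\le T$, be the set of paths $\theta_{1:T}\in\Theta^T$ with at most $M-1$ changes. We cut such a path into exactly $M$ constant segments $I_m=(t_{m-1},t_m]$, where $0=t_0<\dots<t_M=T$. Segment $m$ has length $\ell_m$ and parameter $\vartheta_m$. Put
$$k_m=\min(\ell_m,p),\qquad B_m=A_{\vartheta_m}^{\ell_m},\qquad v_m=\mathbb E|X_{t_m}|^2 .$$

### B. Regret and predictability

Using $Y_{1:t-1}$, a predictor issues a density $\hat g_t$ or a number $\hat Y_t$. Its excess score over the oracle is
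$$D^{\log}=\sum_{t=1}^T\log\frac{\phi(e_t)}{\hat g_t(Y_t)}\qquad\text{or}\qquad D^{\rm sq}=\sum_{t=1}^T\{(Y_t-\hat Y_t)^2-e_t^2\}.$$
The minimax regrets $R^{\log}(T,M)$ and $R^{\rm sq}(T,M)$ are the infima over predictors of $\sup_{\mathcal P(T,M)}\mathbb ED$.

**Definition 1** (Predictability). *Under a given score, $\Theta$ is predictable with respect to $\{M_T\}$ if some sequence of predictors achieves $D/T\to0$ in probability, uniformly over $\mathcal P(T,M_T)$.*

This is the oracle criterion of [1], with uniform convergence in probability in place of almost sure convergence.

### C. The gain per change

**Definition 2.** *For $\beta\ge0$, let $\psi(\beta)=\lim_{n\to\infty}\psi_n(\beta)$, where*
$$\psi_n(\beta)=\frac1n\sup\Big\{\log\|B_n\cdots B_1\|+\beta\sum_{m=1}^nk_m\Big\}$$
*and the supremum is over all $\vartheta_m\in\Theta$ and $\ell_m\ge1$. The gain per change is $\Gamma=e^{\psi(0)}$.*

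The limit exists by subadditivity. It is the logarithm of the joint spectral radius [14] of the matrices $e^{\beta\min(\ell,p)}A_\theta^\ell$. Growth is thus measured per segment, and $\beta$ rewards the number $k_m$ of linear combinations of the parameter that a segment reveals. For $p=1$ we always have $\Gamma<1$.

**Example 1** (Second order models). *For $0<r<1$, let $\Theta(r)$ consist of the $\theta\in\mathbb R^2$ for which both eigenvalues of $A_\theta$ have modulus at most $r$. This is the stability constraint of [12], [13]. The set is the triangle with vertices $(\pm2r,-r^2)$ and $(0,r^2)$.*

**Proposition 1.** *For $\Theta(r)$,*
$$\psi(\beta)=\max_{\ell\ge1}\{\beta\min(\ell,2)+\ell\log r+\operatorname{arsinh}\ell\}.$$
*In particular, $\Gamma=\max_{\ell\ge1}r^\ell(\ell+\sqrt{\ell^2+1})$, and $\Gamma-1$ has the sign of $r-(\sqrt2-1)$.*

The triangles $\Theta(r)$ are affine images of one another, so their $\varepsilon$-entropies differ by bounded amounts. Entropy, the measure of size used in [1], does not detect this change of sign.

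## III. Prediction under the Logarithmic Score

### A. Algorithmic description

Let $\pi$ be uniform on a cube containing all points within distance one of $\Theta$.

---
**Algorithm 1** Kinetic Prediction with Age-Dependent Mixing

**Input:** restart distribution $\pi$ and mixing rates $\alpha_1,\alpha_2,\dots$

Start from the measure $\omega_{1,1}=\pi$. For $t=1,2,\dots$:

1. Predict $\hat g_t(y)\propto\sum_{j\le t}\int\phi(y-\theta^{\mathrm T}X_{t-1})\,\omega_{t,j}(d\theta)$.
2. Observe $Y_t$ and set $\tilde\omega_{t,j}(d\theta)=\phi(Y_t-\theta^{\mathrm T}X_{t-1})\,\omega_{t,j}(d\theta)$.
3. Set $\omega_{t+1,j+1}=(1-\alpha_j)\tilde\omega_{t,j}$ and $\omega_{t+1,1}=\pi\sum_j\alpha_j\tilde\omega_{t,j}(\mathbb R^p)$.
---

This is the Bayes predictor for a law $Q$ under which a segment of age $j$ ends with probability $\alpha_j$ and each new parameter is drawn from $\pi$. The constant rates $\alpha_j=(M-1)/(T-1)$ give the weights of [1, Algorithm 2] with learning parameter one. Following the idea of decaying switching weights in [7], [8], we also use
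$$\alpha_j=1-\frac{\log(j+1)}{\log(j+2)},\tag{2}$$
which involves neither $M$ nor $T$.

### B. Theoretical analysis

Write
$$\Lambda=\Big(M-1+\frac{pM}2\Big)\log\frac TM$$
for the classical redundancy, whose coefficient is due to Merhav [6]. Set $K=0$ if $\Gamma<1$, and
$$K=\Big(2\int_0^\infty\frac{d\beta}{\psi(\beta)^2}\Big)^{-1}\qquad\text{if }\Gamma>1.\tag{3}$$

**Theorem 1** (Exact logarithmic regret). *Suppose that $\Gamma\ne1$. Along any sequence with $T/M\to\infty$,*
$$R^{\log}(T,M)=(1+o(1))\max\{\Lambda,\ KM^2\}.$$
*Algorithm 1 with the rates (2) attains this value. The constant rates also attain it if $\Gamma<1$, or if $M/\log T$ tends to $0$ or $\infty$.*

**Remark 1** (Origin of the constant). A segment entered with a state of size $e^L$ costs about $k_mL$. The total is the area under the curve of $L$ against $\sum k_m$, and $\psi$ describes the velocities available to that curve. Maximizing the area is an isoperimetric problem of the kind solved by Busemann [15].

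Earning $\Lambda$ requires long segments, and a long segment erases the amplified state. This is why the theorem has a maximum of the two terms rather than their sum.

**Example 2.** *For $\Theta(r)$ with $r>\sqrt2-1$, put $a_1=\log\{(1+\sqrt2)r\}$ and $a_2=\max_{\ell\ge2}(\ell\log r+\operatorname{arsinh}\ell)$. Then $\psi(\beta)=\max(\beta+a_1,\,2\beta+a_2)$, and (3) gives*
$$K=a_2\quad\text{if }a_2\ge a_1,\qquad K=\frac{a_1(2a_1-a_2)}{3a_1-2a_2}\quad\text{if }a_2<a_1 .$$

## IV. Prediction under the Quadratic Score

### A. Algorithmic description

A small logarithmic regret does not by itself control squared errors, since a poor parameter estimate may coincide with a large regressor. We separate the two by freezing the estimate while the state is large.

Let $F_\theta^x$ be the law of the next $p+1$ observations from state $x$ under the constant parameter $\theta$. Let $Q_s$ be the law of $Y_{s+1:s+p+1}$ given $Y_{1:s}$ under $Q$. Put $b^2=2\sup_{\theta\in\Theta}\sum_{j\ge0}|A_\theta^ju|^2$.

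---
**Algorithm 2** Point Prediction with Freezing

**Input:** the law $Q$ of Algorithm 1 with the rates (2).

For $t=1,2,\dots$:

1. Let $s=s(t)$ be the last time before $t$ at which $|X_s|\le b$.
2. Let $\hat\theta_s$ be a measurable minimizer over $\Theta$ of the total variation distance $d_{\rm TV}(F_\theta^{X_s},Q_s)$.
3. Predict $\hat Y_t=\hat\theta_s^{\mathrm T}X_{t-1}$.
---

### B. Theoretical analysis

**Theorem 2** (Quadratic regret). *Suppose that $\Gamma\neq1$. For $T\ge C_0M$,*
$$R^{\rm sq}(T,M)\asymp M\log\frac TM+\Gamma^{2M},$$
*and Algorithm 2 attains this order.*

**Corollary 1** (Number of changes tolerated).

*(i) If $\Gamma<1$, then $\Theta$ is predictable under either score if and only if $M_T=o(T)$.*

*(ii) If $\Gamma>1$, then $\Theta$ is predictable under the quadratic score if and only if $\Gamma^{2M_T}=o(T)$, and under the logarithmic score if and only if $M_T=o(\sqrt T)$.*

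For instance, $\Theta(0.9)$ has $\Gamma\approx7.0$ and $K\approx1.95$. Under the quadratic score, the horizon needed to absorb $M$ segments grows roughly like $49^M$.

**Remark 2** (Relation with [1]). The corollary does not contradict the theorems of [1]. When $\Gamma>1$, the variance of $X_t$ is unbounded along suitable paths, and the uniform tail assumption made there fails.

Close spacing is essential. If every segment is longer than a suitable constant, then (1) keeps $v_m$ bounded, and the upper bounds for $\Gamma<1$ apply.

## V. Prediction at the Critical Gain

**Theorem 3.** *Suppose that $\Gamma=1$ and $T\ge C_0M$.*

*(i) We have $\Lambda-CM\le R^{\log}\le\Lambda+CM\log(eM)$ and*
$$cM\log\frac TM\le R^{\rm sq}\le C\Big(M\log\frac TM+M^2\Big).\tag{4}$$

*(ii) The class $\Theta(\sqrt2-1)$ attains the lower order in (4). It is predictable under the quadratic score if and only if $M_T=o(T)$.*

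*(iii) Let $\Theta$ be the convex hull of the six vertices of $[-\frac13,\frac13]^3$ other than $\frac13(1,1,1)$ and $\frac13(-1,1,-1)$. This class satisfies Assumption 1, has $\Gamma=1$, and attains the upper order in (4). It is predictable under the quadratic score if and only if $M_T=o(\sqrt T)$.*

**Remark 3.** In both classes, rapid switching can make the variance grow like that of a random walk. In (ii), a large state can persist only by following the pattern $Y_t\approx-Y_{t-2}$, which a predictor can exploit. In (iii), it can persist while its signs remain random.

## VI. Conclusion

For autoregressions, the number of changes compatible with oracle prediction is determined by the gain per change whenever that gain differs from one. Above one, the tolerance falls from $o(T)$ to order $\log T$ for point prediction and to $o(\sqrt T)$ for density prediction.

Two problems remain. 1) At $\Gamma=1$ we have identified the extreme quadratic rates, but we do not know which intermediate rates occur. 2) We have not addressed an efficient implementation of the minimization in Algorithm 2.

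## Appendix: Technical Proofs

We use two published results.

*Barabanov's theorem* [16], [17]. Let $\mathcal S$ be a nonzero compact set of real $p\times p$ matrices with no common invariant subspace other than $\{0\}$ and $\mathbb R^p$. Its joint spectral radius $\hat\rho$ is positive, and some norm $N$ satisfies $\max_{B\in\mathcal S}N(Bx)=\hat\rho N(x)$ for all $x$.

*Minkowski's inequality* [18, Theorem 7.2.1]. Let $\mathcal E$ be a convex polygon whose edges have outer normals $\mathbf n_i$, each scaled to the length of its edge. For every planar convex body $\mathcal B$,
$$\operatorname{area}(\mathcal E)\operatorname{area}(\mathcal B)\le\Big(\frac12\sum_i\max_{z\in\mathcal B}\mathbf n_i^{\mathrm T}z\Big)^2.\tag{A.1}$$

Lower bounds are proved under a prior on paths, independent of the noise. By averaging, each then holds for some fixed path.

### Proofs for Section II

**Lemma 1.** *(i) The function $\psi$ is convex with slopes in $[1,p]$, and $\psi(\beta)\ge p\beta-C$.*

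*(ii) For each $\beta\ge0$ there is a norm $|\cdot|_\beta$ such that*
$$\max_{\theta\in\Theta,\ \ell\ge1}e^{\beta\min(\ell,p)}|A_\theta^\ell x|_\beta=e^{\psi(\beta)}|x|_\beta\quad\text{for all }x.\tag{A.2}$$
*Consequently,*
$$\log\|B_n\cdots B_1\|+\beta\sum_{m\le n}k_m\le n\psi(\beta)+C_\beta.\tag{A.3}$$

*(iii) On every path,*
$$v_m\le C\sum_{a=1}^m\|B_m\cdots B_{a+1}\|^2\le C\sum_{j=0}^{m-1}\Gamma^{2j},\qquad \sum_{t\in I_m}\mathbb E|X_{t-1}|^2\le C(\ell_m+v_{m-1}).$$

*Proof:* (i) Each $\psi_n$ is a supremum of affine functions with slopes in $[1,p]$. For the lower bound, take every $B_m=A_\theta^p$ with a fixed $\theta\ne0$, so that $A_\theta$ has positive spectral radius.

(ii) By (1), the matrices in (A.2) together with zero form a compact set. Suppose that a common invariant subspace contains $x\ne0$. It contains $(A_\theta-A_{\theta'})x=\{(\theta-\theta')^{\mathrm T}x\}u$, and hence $u$, because $\Theta$ has interior. The vectors $u,A_\theta u,\dots,A_\theta^{p-1}u$ span $\mathbb R^p$, so Barabanov's theorem applies.

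(iii) For $t_{m-1}\le s\le t_m$, write
$$X_s=A_{\vartheta_m}^{s-t_{m-1}}X_{t_{m-1}}+\xi_{m,s}.\tag{A.4}$$
The vector $\xi_{m,s}$ is linear in the noise of segment $m$, and $\mathbb E|\xi_{m,s}|^2\le C$ by (1). The claims follow from independence between segments, (1), and (A.3) at $\beta=0$. ∎

**Proof of Proposition 1.** In the coordinates $(x_1,rx_2)$, the matrix $A_\theta$ becomes $r\tilde A$, where $\tilde A$ is a companion matrix with eigenvalues $z_1,z_2$ in the closed unit disc. Put $h_j=\sum_{i=0}^jz_1^iz_2^{j-i}$ and $h_{-1}=0$. Then
$$\tilde A^\ell=\begin{pmatrix}h_\ell&-z_1z_2h_{\ell-1}\\h_{\ell-1}&-z_1z_2h_{\ell-2}\end{pmatrix}$$
is dominated entrywise in modulus by
$$N_\ell=\begin{pmatrix}\ell+1&\ell\\\ell&\ell-1\end{pmatrix},\qquad\|N_\ell\|=\ell+\sqrt{\ell^2+1}.$$
This proves the upper bound on $\psi$.

Let $\tilde A_\pm$ have the double eigenvalue $\pm1$. Then $\tilde A_+^\ell=N_\ell\operatorname{diag}(1,-1)$ and $\tilde A_-=-\tilde A_+^{\mathrm T}$. Thus $\tilde A_-^\ell\tilde A_+^\ell$ has spectral radius $\|N_\ell\|^2$, and alternating these two segments gives the lower bound. The last assertion follows from $\operatorname{arsinh}\ell\le\ell\operatorname{arsinh}1$. ∎

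Below, $\Delta_t=\hat Y_t-\theta_t^{\mathrm T}X_{t-1}$, so that $D^{\rm sq}=\sum\Delta_t^2-2\sum\Delta_te_t$.

**Lemma 2.** *For every predictor, every path and every $x>0$,*
$$\operatorname{pr}\{D^{\log}\le-x\}\le e^{-x},\qquad\operatorname{pr}\Big\{D^{\rm sq}\le\tfrac12\sum\Delta_t^2-4x\Big\}\le e^{-x}.$$
*Also, $D^{\rm sq}=2D^{\log}$ when $\hat g_t=\mathcal N(\hat Y_t,1)$. Under either score, the negative part of $D$ has mean at most $2$.*

*Proof:* Apply Markov's inequality to $\exp(-D^{\log})$ and $\exp(\frac12\sum\Delta_te_t-\frac18\sum\Delta_t^2)$, whose means are at most one. The identity is immediate, and integrating the first tail bound gives the last claim. ∎

**Lemma 3.** *For all $x$ and all $\theta,\theta'\in\Theta$, we have $d_{\rm TV}(F_\theta^x,F_{\theta'}^x)\ge c|\theta-\theta'|$. Hence the Hellinger affinity of these laws is at most $\exp(-c|\theta-\theta'|^2)$.*

*Proof:* Let $Z$ be the state after $p$ steps. It is Gaussian with covariance at least $cI$, since the $p$ innovations are an affine function of $Z$ with bounded linear part.

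Compare both laws with the law that uses $\theta$ for $p$ steps and $\theta'$ for the last step. The triangle inequality gives
$$2d_{\rm TV}(F_\theta^x,F_{\theta'}^x)\ge\mathbb E_\theta\, d_{\rm TV}\big(\mathcal N(\theta^{\mathrm T}Z,1),\mathcal N(\theta'^{\mathrm T}Z,1)\big)\ge c\,\mathbb E_\theta\min\{1,|(\theta-\theta')^{\mathrm T}Z|\}.$$
A Gaussian variable exceeds half its standard deviation in modulus with probability at least $1/2$. Since $\Theta$ is bounded, the first claim follows. The affinity is at most $(1-d_{\rm TV}^2)^{1/2}$. ∎

### Proofs for Section III

**Lemma 4.** *Let $W$ be the probability under $Q$ that the restarts before $T$ occur exactly at $t_1,\dots,t_{M-1}$. Algorithm 1 satisfies*
$$\mathbb ED^{\log}\le\log\frac1W+\frac p2\sum_m\log\ell_m+\sum_m\frac{k_m}2\log(1+v_{m-1})+CM.\tag{A.5}$$
*For the constant rates, the first two terms sum to at most $\Lambda+CM$. For the rates (2) and any $\varepsilon>0$,*
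$$\log\frac1W\le\sum_{m<M}\log\ell_m+\varepsilon\sum_{m\le M}\log\ell_m+C_\varepsilon M,\tag{A.6}$$
*and those two terms sum to at most $(1+2\varepsilon)\Lambda+C_\varepsilon M$.*

*Proof:* Retain only the given segmentation in the mixture. Put $V_m=\sum_{t\in I_m}X_{t-1}X_{t-1}^{\mathrm T}$. On segment $m$, the likelihood ratio of $\vartheta_m+h$ to $\vartheta_m$ is
$$\exp\Big(h^{\mathrm T}\sum_{t\in I_m}e_tX_{t-1}-\tfrac12h^{\mathrm T}V_mh\Big).$$
Integrate against $\pi$ over the ellipsoid $h^{\mathrm T}(I+V_m)h\le1$, pairing $h$ with $-h$. The result is at least $c\det(I+V_m)^{-1/2}$. Since $V_m$ has rank at most $k_m$, this is at least $c(1+\operatorname{tr}V_m)^{-k_m/2}$. Jensen's inequality and Lemma 1(iii) give (A.5).

For the constant rates, $W=\alpha_1^{M-1}(1-\alpha_1)^{T-M}$, so $\log(1/W)\le(M-1)\log(T/M)+CM$. For the rates (2),
$$\prod_{j<\ell}(1-\alpha_j)=\frac{\log2}{\log(\ell+1)},\qquad\alpha_\ell\ge\frac1{(\ell+2)\log(\ell+2)},$$
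which gives (A.6). The remaining assertions follow from concavity of the logarithm. ∎

When $\Gamma>1$, let $\mathcal B$ be the closure of
$$\{(z_1,z_2):\ z_1\ge0,\ z_2>0,\ z_2\,\psi(z_1/z_2)\le1\}.$$
By Lemma 1(i), $\mathcal B$ is a convex body. The substitution $z_1=\beta z_2$ gives
$$\operatorname{area}(\mathcal B)=\frac12\int_0^\infty\frac{d\beta}{\psi(\beta)^2}=\frac1{4K}.\tag{A.7}$$

**Lemma 5** (Area bound). *Suppose that $\Gamma>1$. For any $n$ segments, put $\lambda_m=\max_{0\le a\le m}\log\|B_m\cdots B_{a+1}\|$, an empty product being $I$. For every $\varepsilon>0$,*
$$\sum_{m=1}^nk_m\lambda_{m-1}\le(1+\varepsilon)^2Kn^2+C_\varepsilon n .$$

*Proof:* We first choose $n_0$ such that $\psi_{n_0}\le(1+\varepsilon)\psi$ on $[0,\infty)$. For large $\beta$, every $n_0$ works, because $\psi_{n_0}(\beta)\le p\beta+C$ and $\psi(\beta)\ge p\beta-C$. On bounded intervals, the $p$-Lipschitz functions $\psi_n$ converge uniformly to $\psi\ge\log\Gamma>0$.

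Group the segments into blocks of $n_0$. For a complete block $i$, let $G_i$ be the logarithm of the norm of its product, and $S_i$ the sum of its $k_m$. Then
$$G_i+\beta S_i\le(1+\varepsilon)n_0\psi(\beta)\qquad(\beta\ge0).\tag{A.8}$$
Set $L_0=0$ and $L_i=\max(L_{i-1}+G_i,0)$. Submultiplicativity gives $\lambda_{m-1}\le L_{i-1}+Cn_0$ for $m$ in block $i$. An incomplete last block contributes at most $C_\varepsilon n$. It therefore suffices to bound $\sum_iS_iL_{i-1}$.

Consider a maximal run of $j$ consecutive blocks with $L_i>0$, and number them $1,\dots,j$. Together with the next block, they contribute at most
$$\sum_{1\le a<i\le j}G_aS_i+C_\varepsilon j.$$
Sort the pairs $(G_i,S_i)$ by decreasing $G_i/S_i$. Exchanging adjacent pairs shows that this cannot decrease the double sum. Since $\sum_{i\le j}G_i>0$, the origin and the points
$$\Big(\sum_{a\le i}G_a,\ \sum_{i<a\le j}S_a\Big),\qquad0\le i\le j,$$
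then bound a convex polygon $\mathcal E$. Its area is $\sum_{a<i}G_aS_i+\frac12\sum_iG_iS_i$. The last sum has modulus at most $C_\varepsilon j$, because $\sum|G_i|\le2\sum\max(G_i,0)\le C_\varepsilon j$.

Apply (A.1). The two edges on the axes contribute zero. The others have scaled outer normals $(S_i,G_i)$, and (A.8) gives $S_iz_1+G_iz_2\le(1+\varepsilon)n_0$ on $\mathcal B$. By (A.7),
$$\operatorname{area}(\mathcal E)\le(1+\varepsilon)^2K(n_0j)^2 .$$
Summing over the runs completes the proof, since their values of $n_0j$ add up to at most $n$. ∎

The next two lower bounds follow the principle that regret is at least the logarithm of the number of distinguishable sources [4], [6], [19].

**Lemma 6** (Widely spaced changes). *For $T\ge C_0M$, there is a prior under which every predictor has $\mathbb ED^{\log}\ge\Lambda-CM$ and $\operatorname{pr}\{D^{\log}\ge\Lambda-CM\}\ge0.8$.*

*Proof:* Let $\ell=\lfloor T/M\rfloor$. Take grids of mesh $\ell^{-1/2}$ in two fixed disjoint closed cubes inside $\Theta$. Choose the $\vartheta_m$ alternately from the two grids, and choose $t_m\in(m\ell-\ell/2,m\ell]$ for $m<M$. The number $n$ of these paths satisfies $\log n\ge\Lambda-CM$. Give them equal probability, and denote their data densities by $f$ and the average density by $\bar f$.

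Compare two such paths. Both are in segment $m$ throughout $((m-1)\ell,m\ell-\ell/2]$. Between $t_m$ and $t'_m$, their parameters lie in different cubes. Divide these intervals into blocks of length $p+1$ and integrate backwards in time. Lemma 3 yields
$$\int\sqrt{ff'}\le\prod_{m\le M}e^{-c\ell|\vartheta_m-\vartheta'_m|^2}\prod_{m<M}e^{-c\lfloor|t_m-t'_m|/(p+1)\rfloor}.$$
The sum over $f'$ is at most $C^M$. Hence $\mathbb E(\bar f/f)^{1/2}\le C^Mn^{-1/2}$.

With $q=\prod_t\hat g_t$, we also have $\mathbb E(q/\bar f)\le1$ and $D^{\log}=\log(f/\bar f)+\log(\bar f/q)$. Jensen's inequality proves the first claim. Markov's inequality, applied to each term, proves the second. ∎

**Lemma 7** (Finite menus). *Fix $\beta\ge0$ and $\delta>0$. There are $c'>0$ and finitely many pairs $(U,\ell)$, with $U\subset\Theta$ a closed cube of positive volume, having the following property. For each $x\neq0$, some pair satisfies, for all $\theta\in U$,*
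$$e^{\beta\min(\ell,p)}|A_\theta^\ell x|_\beta\ge e^{\psi(\beta)-\delta}|x|_\beta,\qquad|\det(x,A_\theta x,\dots,A_\theta^{p-1}x)|\ge c'|x|^p.\tag{A.9}$$

*Proof:* Fix a unit vector $x$. We claim that the determinant is a nonzero polynomial in $\theta$.

The vectors $w(z)=(z^{p-1},\dots,z,1)^{\mathrm T}$ span $\mathbb R^p$, so some $p-1$ of them complete $x$ to a basis. Hence, for generic distinct real $z_1,\dots,z_p$, every coordinate of $x$ in the basis $w(z_1),\dots,w(z_p)$ is nonzero. These vectors are the eigenvectors of the companion matrix with eigenvalues $z_1,\dots,z_p$. For that matrix the determinant is nonzero, which proves the claim.

Take a maximizer $(\theta,\ell)$ in (A.2). Move $\theta$ slightly so that it lies in the interior of $\Theta$ and the determinant is nonzero. Both inequalities then hold on a neighborhood of $(x,\theta)$, for some $c'$. Compactness of the unit sphere and homogeneity finish the proof. ∎

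**Lemma 8** (A burst of changes). *Suppose that $\Gamma>1$, $\varepsilon>0$, $M\to\infty$ and $T/M\to\infty$. There are priors under which*
$$\operatorname{pr}\{D^{\log}\ge(K-3\varepsilon)M^2\}\to1,$$
*uniformly over predictors.*

*Proof:* Constants in this proof may depend on $\varepsilon$.

*Step 1: a polygon.* For finitely many points $\beta_j>0$ at which $\psi$ is differentiable, put $\kappa_j=\psi'(\beta_j)$ and $g_j=\psi(\beta_j)-\beta_j\kappa_j$. The polygon
$$\mathcal B'=\{z\in[0,\infty)^2:\ \kappa_jz_1+g_jz_2\le1\text{ for all }j\}$$
contains $\mathcal B$. It is bounded once some $\beta_j$ is small enough that $g_j>0$. Its area decreases to that of $\mathcal B$ as the set of points increases to a dense set. Fix the points so that $1/\{4\operatorname{area}(\mathcal B')\}\ge K-\varepsilon/2$.

Discard redundant constraints, and order the edges off the axes from the $z_2$-axis to the $z_1$-axis. Edge $j$ has displacement $s_j(g_j,-\kappa_j)$ for some $s_j>0$. The triangle joining it to the origin has area $s_j/2$, so $s:=\sum_js_j=2\operatorname{area}(\mathcal B')$.

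Divide $1,\dots,M$ into consecutive phases of sizes $Ms_j/s+O(1)$. Let $j(m)$ be the phase of $m$, and put $\bar L_m=\sum_{i\le m}g_{j(i)}$. The following sum approximates the area of $(M/s)\mathcal B'$:
$$\sum_m\kappa_{j(m)}\bar L_{m-1}=\frac{M^2}{4\operatorname{area}(\mathcal B')}+O(M).\tag{A.10}$$

*Step 2: the prior.* Let $\eta>0$ be small. Choose $0<h<\min(1,\min_j\beta_j)$ so that the difference quotients of $\psi$ between $\beta_j$ and $\beta_j\pm h$ are within $\eta$ of $\kappa_j$. For each phase $j$, take the menu of Lemma 7 with $\beta=\beta_j$ and $\delta=h\eta$.

Start from $x_0=u$. At step $m$, select the first pair $(U_m,\ell_m)$ in the current menu that satisfies (A.9) for $x_{m-1}$. Draw $\vartheta_m$ uniformly from $U_m$, and set $x_m=A_{\vartheta_m}^{\ell_m}x_{m-1}$ and $k_m=\min(\ell_m,p)$.

Use $\vartheta_m$ on $(\tau_{m-1},\tau_m]$, where $\tau_m=1+\ell_1+\dots+\ell_m$. Also use $\vartheta_1$ at time $1$ and $\vartheta_M$ after $\tau_M$. Since $\tau_M\le CM<T$, this path belongs to $\mathcal P(T,M)$. The vector $x_m$ is the coefficient of $e_1$ in $X_{\tau_m}$.

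*Step 3: growth.* Over the first $n$ steps of phase $j$, let $G$ be the increment of $\log|x_m|$ and $S$ the sum of the $k_m$. By (A.9) and (A.3),
$$G+\beta_jS\ge n\{\psi(\beta_j)-h\eta\}-C,\qquad G+\beta S\le n\psi(\beta)+C\quad(\beta=\beta_j,\ \beta_j\pm h).$$
Subtraction gives $|S-n\kappa_j|\le2\eta n+C$, and then $|G-ng_j|\le(1+2\beta_j)\eta n+C$.

Thus $\log|x_m|-\bar L_m$ and $\sum_{i\le m}(k_i-\kappa_{j(i)})$ have modulus at most $C'\eta M+C$, where $C'$ depends only on the choices in Step 1. By summation by parts, $\sum_m k_m\log|x_{m-1}|$ differs from (A.10) by at most $C''\eta M^2+CM$, with $C''$ also independent of $\eta$. Taking $\eta$ small, we obtain for large $M$ and every realization
$$\sum_mk_m\log|x_{m-1}|\ge(K-\varepsilon)M^2.\tag{A.11}$$

*Step 4: the noise.* Let $d_m$ be the largest modulus of a $k_m\times k_m$ minor of
$$(X_{\tau_{m-1}},\dots,X_{\tau_{m-1}+k_m-1}).$$
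It is a function of the data and the menu selections alone.

Condition on the prior draw and on $e_2,e_3,\dots$. By (A.9) and Laplace expansion, one of these minors is a polynomial in $e_1$ of degree $k_m$ whose leading coefficient has modulus at least $c|x_{m-1}|^{k_m}$. Factor it, and use $\mathbb E\log^+(1/|e_1-z|)\le C$, which holds uniformly in $z\in\mathbb C$. This gives
$$\mathbb E\sum_m\big(k_m\log|x_{m-1}|-\log d_m\big)_+\le CM.$$
By (A.11) and Markov's inequality, with probability tending to one,
$$\sum_m\log d_m\ge(K-2\varepsilon)M^2.\tag{A.12}$$

*Step 5: counting.* Let $\zeta$ comprise the menu selections and $\vartheta_{1:M}$, and let $\nu$ be its law. For data $y$, let $\mathcal L(y)$ consist of those $\zeta$ for which (A.12) holds and
$$|y_t-\vartheta_m^{\mathrm T}X_{t-1}|\le M\qquad(\tau_{m-1}<t\le\tau_{m-1}+k_m,\ m\le M).$$
The true residuals are standard Gaussian, so $\operatorname{pr}\{\zeta\in\mathcal L(Y)\}\to1$.

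There are at most $C^M$ sequences of selections, and for each the Lebesgue density of $\nu$ is at most $C^M$. Given the selections and $y$, the residual constraints confine $\vartheta_m\in\Theta$ to volume at most $C(2M)^{k_m}/d_m$. Therefore, for every $y$,
$$\nu(\mathcal L(y))\le(CM^p)^Me^{-(K-2\varepsilon)M^2}.$$
On the event $D^{\log}<a$, the true data density is at most $e^aq(y)$, where $q=\prod_t\hat g_t$. Hence
$$\operatorname{pr}\{D^{\log}<a,\ \zeta\in\mathcal L(Y)\}\le e^a\int\nu(\mathcal L(y))\,q(y)\,dy.$$
For $a=(K-3\varepsilon)M^2$, the right side tends to zero. ∎

**Proof of Theorem 1.** Note that $M=o(\Lambda)$. Lemma 6 gives $R^{\log}\ge(1-o(1))\Lambda$. If $\Gamma>1$ and $M\to\infty$, Lemmas 8 and 2 give $R^{\log}\ge(K-o(1))M^2$. When $M$ is bounded, the latter term is negligible. This proves the lower bound.

If $\Gamma<1$, then $v_m\le C$, and Lemma 4 proves the upper bound. Suppose that $\Gamma>1$. Lemma 1(iii) gives
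$$\tfrac12\log(1+v_m)\le\lambda_m+C\log(eM).$$
Lemmas 4 and 5 then show, for either choice of rates, that
$$\mathbb ED^{\log}\le(1+2\varepsilon)\Lambda+(1+\varepsilon)^2KM^2+C_\varepsilon M\log(eM).$$
The last term is $o(\Lambda+M^2)$. This settles the cases $M/\log T\to0$ and $M/\log T\to\infty$, in which one main term dominates the other.

By passing to subsequences, it remains to treat the rates (2) when $M/\log T$ is bounded away from zero and infinity. By (1), there is $C_1$ such that any product of at most $M$ factors $B_m$ has norm at most one if some factor has $\ell_m\ge C_1M$. Call such segments long, and let $J$ be their number.

Products containing a long factor can be omitted from the definition of $\lambda_m$. Cut the sequence after each long segment and apply Lemma 5 to each piece. This gives
$$\sum_mk_m\lambda_{m-1}\le(1+\varepsilon)^2K(M-J)^2+C_\varepsilon M.$$
In (A.5) and (A.6), bound $\log\ell_m$ by $\log T$ for long segments and by $\log(C_1M)$ for the others. We obtain
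$$\mathbb ED^{\log}\le\Big(1+\frac p2+\varepsilon\Big)J\log T+(1+\varepsilon)^2K(M-J)^2+C_\varepsilon M\log(eM).$$
The right side is convex in $J$, so it is largest at $J=0$ or $J=M$. In this regime $\Lambda\sim(1+p/2)M\log T$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### Proofs for Section IV

The next lemma combines the conversion of redundancy into estimation risk, as in [20], with a standard drift argument [21].

**Lemma 9.** *Run Algorithm 2 with any law $Q$, and let $D^{\log}$ be the excess score of the predictive densities of $Q$. For every set $\mathcal J$ of segments,*
$$\sum_{m\in\mathcal J}\sum_{t\in I_m}\mathbb E\Delta_t^2\le C\Big\{\mathbb ED^{\log}+\sum_{m\in\mathcal J}(1+v_{m-1})\Big\}.$$

*Proof:* First consider the chain with a constant parameter $\theta$, started at $x$. Let $\tau=\min\{s\ge1:|X_s|\le b\}$. The function $V(x)=\sum_{j\ge0}|A_\theta^jx|^2$ satisfies $V(x)\le C|x|^2$ and
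$$\mathbb E\{V(X_{s+1})\mid X_s\}\le V(X_s)-|X_s|^2+b^2/2 .$$
Stop at $\min(\tau,n)$, use $|X_s|>b$ for $1\le s<\tau$, and let $n\to\infty$. This gives
$$\mathbb E\sum_{s<\tau}|X_s|^2\le2V(x)+b^2\le C(1+|x|^2).\tag{A.13}$$

Now consider $t\in I_m$. The times with $s(t)<t_{m-1}$ use regressors from the excursion starting at $X_{t_{m-1}}$. By (A.13), their total expected squared error is at most $C(1+v_{m-1})$.

Group the other times by $s=s(t)$. Conditionally on $Y_{1:s}$, the estimate $\hat\theta_s$ is fixed and $|X_s|\le b$. Another application of (A.13) gives
$$\sum_{t\in I_m}\mathbb E\Delta_t^2\le C(1+v_{m-1})+C\sum_{s=t_{m-1}}^{t_m-1}\mathbb E|\hat\theta_s-\vartheta_m|^2,$$
where $\hat\theta_s$ is defined for every $s$ by Step 2 of the algorithm.

The last $p$ terms of this sum are bounded by a constant. For the others, $s+p+1\le t_m$. Lemma 3, the minimizing property of $\hat\theta_s$, and Pinsker's inequality give
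$$|\hat\theta_s-\vartheta_m|^2\le C\,d_{\rm TV}(F_{\vartheta_m}^{X_s},Q_s)^2\le C\,d_{\rm KL}(F_{\vartheta_m}^{X_s},Q_s).$$
By the chain rule, the expectation of this divergence is the sum of the expected one-step divergences at times $s+1,\dots,s+p+1$. These are nonnegative, and their sum over all times is $\mathbb ED^{\log}$. Each is counted at most $p+1$ times. ∎

**Proof of Theorem 2.** Lemmas 4 and 9, with $\log(1+v)\le v$, give for every value of $\Gamma$
$$\mathbb ED^{\rm sq}\le C\Big(M\log\frac TM+\sum_{m<M}v_m\Big).\tag{A.14}$$
By Lemma 1(iii), the sum is $O(M)$ if $\Gamma<1$ and $O(\Gamma^{2M})$ if $\Gamma>1$.

Lemmas 6 and 2 give $R^{\rm sq}\ge cM\log(T/M)$ when $C_0$ is large. It remains to obtain the exponential term for $\Gamma>1$.

Start from $x_0=u$ and choose $M-1$ successive maximizers in (A.2) with $\beta=0$. Their lengths are bounded, by (1), and the resulting vector satisfies $|x_{M-1}|\ge c\Gamma^M$. Place these segments after time $1$, and let $\tau\le CM<T$ be their end, with $\tau=1$ if $M=1$. From time $\tau+1$ onward, use a parameter $\vartheta_M$ drawn uniformly from a fixed cube in $\Theta$. Set $\theta_1=\theta_2$, which has no effect on the data because $X_0=0$.

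The coefficient of $e_1$ in the Gaussian vector $X_\tau$ is $x_{M-1}$. Hence $|X_\tau|\ge c\Gamma^M$ with probability at least $0.9$. Given $Y_{1:\tau}$, the variable $\vartheta_M^{\mathrm T}X_\tau$ has density at most $C/|X_\tau|$. Thus every predictor has $\Delta_{\tau+1}^2\ge c\Gamma^{2M}$ with probability at least $0.8$. Lemma 2 now gives
$$\operatorname{pr}\{D^{\rm sq}\ge c\Gamma^{2M}-8\}\ge\tfrac12\tag{A.15}$$
and $R^{\rm sq}\ge c\Gamma^{2M}-C$. Combining this with the previous lower bound proves the theorem. ∎

**Proof of Corollary 1.** Lemma 2 gives $\mathbb E|D|\le\mathbb ED+4$, so sufficiency follows from Theorems 1 and 2.

For necessity, we may pass to a subsequence and decrease $M_T$, since $\mathcal P(T,M)$ increases with $M$. Let $a>0$ be small and fixed.

- If $M_T\ge aT$, apply Lemmas 6 and 2 with $M=\lfloor aT\rfloor$.
- If $\Gamma>1$ and $M_T\ge a\sqrt T$, apply Lemma 8 with $M=\lfloor a\sqrt T\rfloor$.
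- If $\Gamma>1$ and $\Gamma^{2M_T}\ge aT$, apply (A.15) with the least $M$ satisfying this inequality.

In each case, every predictor has a path on which the relevant $D/T$ exceeds a positive constant with probability at least $1/2$. ∎

### Proofs for Section V

**Proof of Theorem 3.** (i) Here $v_m\le Cm$. Apply Lemma 4 with the constant rates, (A.14), and Lemmas 6 and 2.

(ii) Let $r=\sqrt2-1$, so that $2r+r^2=1$. Put $V(x)=x_1^2+r^2x_2^2$ and $\theta^\circ=(0,-1)^{\mathrm T}$. We claim that, for $\theta\in\Theta(r)$,
$$V(x)-V(A_\theta x)\ge r^3\{(\theta-\theta^\circ)^{\mathrm T}x\}^2.\tag{A.16}$$
The difference between the two sides is concave in $\theta$, so it suffices to check the vertices. At $(\pm2r,-r^2)$, the left side is $2r^3(x_1\pm x_2)^2$ and the right side is $4r^5(x_1\pm x_2)^2$. At $(0,r^2)$, the left side is at least $2r^3x_2^2$ and the right side is $r^3(1+r^2)^2x_2^2$. This proves (A.16).

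Define $\delta_m=\mathbb E\{V(X_{t_{m-1}})-V(B_mX_{t_{m-1}})\}\ge0$. By (A.4),
$$\mathbb EV(X_{t_m})\le\mathbb EV(X_{t_{m-1}})-\delta_m+C,$$
so $\sum_m\delta_m\le CM$. If $\ell_m\ge2$, the proof of Proposition 1 shows that $B_m$ contracts the norm $\sqrt V$ by a factor at most $r^2(2+\sqrt5)<1$. Hence
$$\sum_{m:\ \ell_m\ge2}v_{m-1}\le CM.\tag{A.17}$$

Split $a_t=(\theta_t-\theta^\circ)^{\mathrm T}X_{t-1}$ as $a'_t+a''_t$, according to the two terms of (A.4). Summing (A.16) within each segment gives $\sum_t\mathbb E(a_t')^2\le CM$. Each $a_t''$ is centered Gaussian with variance at most a constant $\sigma^2$, and it vanishes on segments of length one.

Run Algorithm 1 with the rates (2), replacing $\pi$ by the equal mixture of $\pi$ and a point mass at $\theta^\circ$. In the proof of Lemma 4, use the point mass on segments of length one, at expected cost $\log2+\frac12\mathbb Ea_t^2$ each. Use (A.17) on the other segments. This gives $\mathbb ED^{\log}\le CM\log(T/M)$. By Lemma 9 and (A.17), Algorithm 2 with this law has expected squared error at most $CM\log(T/M)$, summed over the segments of length at least two.

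Finally, project $\hat Y_t$ onto the interval with center $\theta^{\circ\mathrm T}X_{t-1}$ and radius $H=\sigma\sqrt{2\log(T/M)}$. On a segment of length one, the new squared error is at most $2H^2+2(a_t')^2$. Elsewhere, the new error has modulus at most
$$|\Delta_t|+|a_t'|+(|a_t''|-H)_+ .$$
Moreover,
$$\mathbb E(|a_t''|-H)_+^2\le\sigma^2e^{-H^2/(2\sigma^2)}=\sigma^2M/T.$$
Summation gives $R^{\rm sq}\le CM\log(T/M)$. The predictability statement follows as in Corollary 1.

(iii) The polytope has nonempty interior. If $A_\theta$ had an eigenvalue $z$ with $|z|\ge1$, the characteristic equation would express $1$ as a sum of three terms of modulus at most $1/3$. This forces $z=\pm1$ and $\theta=\frac13(z,z^2,z^3)$, one of the excluded vertices. Thus Assumption 1 holds. Every $A_\theta$ is nonexpansive in the maximum norm, so $\Gamma\le1$.

Let the signs $\chi_{2j-1}$, $j\in\mathbb Z$, be independent and uniform, and put $\chi_{2j}=-\chi_{2j-1}$. Define $\sigma_0=1$ and $\sigma_t=\chi_t\sigma_{t-1}$ for all $t$. No three consecutive $\chi_t$ are equal, so
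$$\theta_t=\tfrac13\sigma_t(\sigma_{t-1},\sigma_{t-2},\sigma_{t-3})^{\mathrm T}\in\Theta .$$
The sequence $\sigma_t$ solves the noiseless recursion and does not decay. Therefore $\Gamma=1$.

Use these parameters up to time $M$, and keep $\theta_M$ thereafter. For $t\le M$, the variables $Z_t=\sigma_tY_t$ satisfy
$$Z_t=\bar Z_{t-1}+\sigma_te_t,\qquad\bar Z_{t-1}=\tfrac13(Z_{t-1}+Z_{t-2}+Z_{t-3}).$$
The impulse response of this recursion begins $1,\frac13,\frac49$ and continues by averaging, so it stays in $[\frac13,1]$. Hence $\bar Z_{t-1}$ is centered Gaussian with variance between $(t-1)/9$ and $t-1$.

The oracle predicts $\sigma_t\bar Z_{t-1}$. For odd $t$, the sign $\sigma_t$ is uniform and independent of $(Y_{1:t-1},\bar Z_{t-1})$. Every predictor therefore has $|\Delta_t|\ge|\bar Z_{t-1}|$ with conditional probability at least $1/2$. For $M\ge3$, the sum
$$S=\sum_{t\le M,\ t\text{ odd}}\min(\Delta_t^2,\bar Z_{t-1}^2)$$
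satisfies $\mathbb ES\ge cM^2$ and $\mathbb ES^2\le CM^4$. The Paley–Zygmund inequality and Lemma 2 give
$$\operatorname{pr}\{D^{\rm sq}\ge cM^2-C\}\ge c .$$
Together with part (i), this proves the stated order of $R^{\rm sq}$. The threshold follows as in Corollary 1. ∎
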